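# A Short Proof of the Regret Bound for Probabilistic Classifier Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Probabilistic classifier trees (PCTs) estimate a distribution over labels by a hierarchy of binary models, and predict by searching this hierarchy for an approximate mode. Dembczyński et al. bounded the 0/1 regret of a PCT in terms of its log-loss regret and the search error. We give a short, self-contained proof of this bound with the same constants. It consists of an upper and a lower estimate of a single expectation, and needs neither Pinsker's nor Jensen's inequality. We also prove the search guarantee, which the original proof takes from earlier work. Doing so shows that the search needs a one-line correction when run with an arbitrary $A^*$ heuristic. For the uncorrected search we determine the best possible error term.

## 1 Introduction

In classification problems with very many labels, it is too expensive to score every label for every instance. Label trees avoid this cost by placing the labels at the leaves of a tree and a simple classifier at each internal node. If these classifiers return probabilities, as in hierarchical softmax [9], the model is called a *probabilistic classifier tree* (PCT).

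A PCT can fall short of the optimal prediction for two reasons: its probabilities may be inaccurate, and its search may miss the label it considers most probable. The main result of Dembczyński, Kotłowski, Waegeman, Busa-Fekete, and Hüllermeier [3, Theorem 2] accounts for both. For a tree of height $l$ searched with threshold $\epsilon$, it reads

$$\mathrm{reg}_{0/1}(h_\epsilon)\le\sqrt{2\,\mathrm{reg}_{\log}(Q)}+\epsilon-2^{-l}.$$

Their proof fixes an instance, passes from the regret to an $L_1$ distance, applies Pinsker's inequality, and averages by Jensen's inequality. It quotes both Pinsker's inequality and a bound on the search error [4].

Our contribution is a direct argument. We multiply the estimated probability of the optimal label by $1+t$, and that of the predicted label by $1-t$, with the same $t$ for all instances. Since the prediction is almost a mode, this adds little total mass. If the 0/1 regret is large, it lowers the log-loss considerably, so the log-loss regret must have been large. The only analytic facts needed are the power series of the logarithm and the inequality $\log u\le u-1$.

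The scope of the theorem needs one comment. We prove it as stated for uniform-cost search, and for every admissible heuristic provided the search also tries the greedy path from the root. With an arbitrary heuristic and without this provision, the statement is false. Our proof then gives it with $\epsilon\,2^{1-l}$ in place of $2^{-l}$, which is optimal.

Section 2 fixes the notation, and Section 3 describes PCTs and bounds the search error. The regret bound is proved in Section 4 and compared with earlier proofs in Section 5. Section 6 treats arbitrary heuristics and top-$k$ prediction, and Section 7 concludes.

## 2 Problem statement

We identify the labels with the leaves of a finite binary tree of height $l\ge1$, in which every internal node has two children.[^1] A leaf is described by its code word $\boldsymbol y=(y_1,\dots,y_{|\boldsymbol y|})$, where $y_i\in\{0,1\}$ and $|\boldsymbol y|\le l$. The set of leaves is $\mathcal C$. The nodes on the path to $\boldsymbol y$ are the prefixes $\boldsymbol y^i=(y_1,\dots,y_i)$, starting with the root $\boldsymbol y^0$.

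Examples $(\boldsymbol x,\boldsymbol y)$ follow an arbitrary distribution $P$ on $\mathcal X\times\mathcal C$, and $\mathbb E$ always denotes expectation under $P$. Logarithms are natural, and $[\![\cdot]\!]$ is the indicator of a condition. A *Bayes classifier* $h^*$ returns a mode of $P(\cdot|\boldsymbol x)$. The *regret* of a classifier $h$ is its excess probability of error:

$$\mathrm{reg}_{0/1}(h)=\mathbb E\big[\,[\![\boldsymbol y=h^*(\boldsymbol x)]\!]-[\![\boldsymbol y=h(\boldsymbol x)]\!]\,\big].\tag{1}$$

## 3 Probabilistic classifier trees

### 3.1 Training

Training supplies each internal node $\boldsymbol y^{i-1}$ with an estimate $Q(\cdot|\boldsymbol y^{i-1},\boldsymbol x)$ of the distribution of the next bit. We assume nothing about how the estimates are obtained. They assign to each node the mass

$$Q(\boldsymbol y^j|\boldsymbol x)=\prod_{i=1}^{j}Q(y_i|\boldsymbol y^{i-1},\boldsymbol x),\tag{2}$$

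and the masses of the leaves sum to one. The true distribution $P$ factorizes in the same way.

### 3.2 Inference

The search procedure of [3], which combines those of [4] and [8], gives each node $\boldsymbol v$ the score $E(\boldsymbol v|\boldsymbol x)=Q(\boldsymbol v|\boldsymbol x)H(\boldsymbol v|\boldsymbol x)$. The heuristic $H\le1$ is *admissible*: $E(\boldsymbol v|\boldsymbol x)\ge Q(\boldsymbol y|\boldsymbol x)$ for every leaf $\boldsymbol y$ in the subtree of $\boldsymbol v$. In particular, $E=Q$ at the leaves. The choice $H\equiv1$ is *uniform-cost search*.

A *greedy descent* repeatedly moves to the child of larger mass until it reaches a leaf. All ties are broken by a fixed rule.

**Algorithm 1.** $\epsilon$-approximate inference of $h_\epsilon(\boldsymbol x)$

1. Put the root in a list $\mathcal Q$, and let the list $\mathcal K$ be empty.
2. While $\mathcal Q$ is not empty:
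   - remove from $\mathcal Q$ a node $\boldsymbol v$ of largest score, and return it if it is a leaf;
   - insert each child of $\boldsymbol v$ into $\mathcal Q$ if its score is at least $\epsilon$, and *discard* it otherwise;
   - if both children were discarded, add $\boldsymbol v$ to $\mathcal K$.
3. Run a greedy descent from every node in $\mathcal K$. Among the leaves reached, return one of largest mass.

The *safeguarded* version of the algorithm starts with the root in $\mathcal K$, which costs at most one more descent. For uniform-cost search, the following guarantee is due to [4].

**Theorem 1.** *Let $\epsilon=2^{-c}$ with $1\le c\le l$. Run Algorithm 1 with $H\equiv1$, or its safeguarded version with any admissible $H$. Then, for all $\boldsymbol x\in\mathcal X$ and $\boldsymbol y\in\mathcal C$,*

$$Q(\boldsymbol y|\boldsymbol x)-Q(h_\epsilon(\boldsymbol x)|\boldsymbol x)\le\epsilon-2^{-l}.$$

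*Proof.* We omit $\boldsymbol x$ and write $\hat{\boldsymbol y}$ for the output. Between iterations, some node $\boldsymbol u$ on the path to $\boldsymbol y$ is in $\mathcal Q$ or has been discarded, since an expanded node passes this property to its children. By admissibility, $Q(\boldsymbol y)\le E(\boldsymbol u)$.

If $\hat{\boldsymbol y}$ is returned in step 2, its score is the largest in $\mathcal Q$ and is at least $\epsilon$. Hence $Q(\hat{\boldsymbol y})\ge E(\boldsymbol u)\ge Q(\boldsymbol y)$.

Otherwise $\mathcal Q$ becomes empty, so $Q(\boldsymbol y)\le E(\boldsymbol u)<\epsilon$. A greedy step keeps at least half of the mass, so the greedy path from the root ends in a leaf of mass at least $2^{-l}$. It therefore suffices to find a node of this path in $\mathcal K$. In the safeguarded version, take the root. For $H\equiv1$, take the last node of the path that entered $\mathcal Q$: its heavier child was discarded, and hence so was the other. □

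## 4 Regret bound for PCT

The log-loss regret of a node classifier is the Kullback-Leibler (KL) divergence $D(p\|q)=\sum_b p(b)\log\frac{p(b)}{q(b)}$ between the true and the estimated distribution of the next bit. The log-loss regret of the tree is the expected sum of these regrets along the path to the true label:

$$\mathrm{reg}_{\log}(Q)=\mathbb E\left[\sum_{i=1}^{|\boldsymbol y|}D\big(P(\cdot|\boldsymbol y^{i-1},\boldsymbol x)\,\big\|\,Q(\cdot|\boldsymbol y^{i-1},\boldsymbol x)\big)\right].$$

The $i$th summand is the conditional expectation of $\log\frac{P(y_i|\boldsymbol y^{i-1},\boldsymbol x)}{Q(y_i|\boldsymbol y^{i-1},\boldsymbol x)}$ given $\boldsymbol x$ and $\boldsymbol y^{i-1}$. Adding these logarithms and using (2) gives the usual chain rule,[^2]

$$\mathrm{reg}_{\log}(Q)=\mathbb E\log\frac{P(\boldsymbol y|\boldsymbol x)}{Q(\boldsymbol y|\boldsymbol x)}.\tag{3}$$

**Theorem 2.** *Let $h_\epsilon$ be as in Theorem 1. For any node estimates $Q$ and any distribution $P$,*

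$$\mathrm{reg}_{0/1}(h_\epsilon)\le\sqrt{2\,\mathrm{reg}_{\log}(Q)}+\epsilon-2^{-l}.$$

*Proof.* Put $\delta=\epsilon-2^{-l}\ge0$ and

$$Z=[\![\boldsymbol y=h^*(\boldsymbol x)]\!]-[\![\boldsymbol y=h_\epsilon(\boldsymbol x)]\!].$$

By (1), the 0/1 regret is $r=\mathbb EZ\le1$. We may assume that $r>\delta$ and that $\mathrm{reg}_{\log}(Q)$ is finite. Fix $0<t<r-\delta$. We estimate $\mathbb E\log(1+tZ)$ from both sides.

Since $Z\in\{-1,0,1\}$, its odd moments equal $r$ and its even moments are at most one. Expanding the logarithm, whose series converges uniformly as $t<1$, gives

$$\mathbb E\log(1+tZ)\ \ge\ \Big(rt-\frac{t^2}{2}\Big)+\Big(\frac{rt^3}{3}-\frac{t^4}{4}\Big)+\cdots\ \ge\ rt-\frac{t^2}{2},\tag{4}$$

because $t<r$ makes every bracket positive.

For each $\boldsymbol x$, the positive weights $1+tZ$ change the total mass of $Q(\cdot|\boldsymbol x)$ to $1+tQ(h^*(\boldsymbol x)|\boldsymbol x)-tQ(h_\epsilon(\boldsymbol x)|\boldsymbol x)$. By Theorem 1, this is at most $1+t\delta$. Hence (3) and $\log u\le u-1$ give

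$$\begin{aligned}\mathbb E\log(1+tZ)-\mathrm{reg}_{\log}(Q)&=\mathbb E\log\frac{(1+tZ)\,Q(\boldsymbol y|\boldsymbol x)}{P(\boldsymbol y|\boldsymbol x)}\\&\le\mathbb E\,\frac{(1+tZ)\,Q(\boldsymbol y|\boldsymbol x)}{P(\boldsymbol y|\boldsymbol x)}-1\ \le\ t\delta.\end{aligned}\tag{5}$$

Together, (4) and (5) yield $\mathrm{reg}_{\log}(Q)\ge t(r-\delta)-t^2/2$. Letting $t\to r-\delta$, we obtain $2\,\mathrm{reg}_{\log}(Q)\ge(r-\delta)^2$. □

The search enters this proof only through the number $\delta$. The bound $\sqrt{2\,\mathrm{reg}_{\log}(Q)}+\delta$ thus holds for any procedure whose output has estimated mass within $\delta\ge0$ of the largest one.

## 5 Relation to other proofs

### 5.1 Proofs through the $L_1$ distance

The proof in [3], like the earlier analysis of exact inference by Ney [10], first bounds the regret by the $L_1$ distance between $P$ and $Q$. In [3], the analytic work is then done by Pinsker's inequality, which needs its own proof. The usual ones combine the log-sum inequality with a calculus argument for two outcomes [2], a rational lower bound on $a\log(a/b)$ with the Cauchy-Schwarz inequality (see [14] for a recent version), or the variational formula for the KL divergence with Hoeffding's lemma [1].

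Displays (4) and (5) replace the reduction to the $L_1$ distance, the proof of Pinsker's inequality, and the averaging step together. Two features of the problem allow this. First, the excess loss $Z$ has all its odd moments equal to the regret $r$, and $\delta\ge0$ keeps $t$ below $r$. The tail of the series can therefore be dropped without being estimated. Second, one value of $t$ serves all instances, so there are no instance-wise square roots to average.

The individual devices are classical. The quantity $\mathbb E\log(1+tZ)$ is Kelly's growth rate for a bet on $Z$ [6], and such linear bets are a known tool for concentration inequalities [12]. Display (5) is an instance of the variational lower bound on the KL divergence used in [11]. The closest proof of Pinsker's inequality is the one in [1], which reweights exponentially. Our proof of Theorem 1 adds a halving argument to the standard optimality argument for $A^*$ [5].

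### 5.2 Other regret bounds

For exact inference, Schlüter et al. [13] proved the tight lower bound $\frac{1+r}{2}\log(1+r)+\frac{1-r}{2}\log(1-r)$ on the KL divergence, where $r$ is the 0/1 regret. Yang et al. [16] rederive it by merging terms of the divergence, comparing difference quotients of a convex function, and applying Jensen's inequality. Mao et al. [7] reach the same function through calibration gaps, and pass to the square root by a Taylor expansion. They, too, compare the model with a modified copy of itself. These results are sharper than Theorem 2 when $\delta=0$, but they assume that the prediction is an exact mode of $Q$.

Wydmuch et al. [15] analyze label trees node by node. Their approach covers losses other than log-loss, but it leads to a sum of square roots along the path in place of the single square root of Theorem 2.

## 6 Extensions

### 6.1 Arbitrary heuristics without the safeguard

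In [3], Theorems 1 and 2 are stated for Algorithm 1 with any admissible heuristic and with $\mathcal K$ initially empty. In this generality both fail.

To see this, let $l=3$, $\epsilon=1/4$, and $P=Q$. Give the four leaves below node $(0)$ mass $\frac2{32}$ each, and those below node $(1)$ the masses $\frac7{32},\frac7{32},\frac5{32},\frac5{32}$. Let $H=\frac7{24}$ at node $(1)$, so that its score is $\frac7{32}$, and let $H=1$ elsewhere. This heuristic is admissible. The algorithm keeps node $(0)$ and discards node $(1)$, so the root does not enter $\mathcal K$ and the output lies below $(0)$. The regret is $\frac5{32}$, whereas the claimed bound is $\frac4{32}$.

The correct error term for this version is as follows.

**Theorem 3.** *Let $\epsilon=2^{-c}$ with $1\le c\le l$, and run Algorithm 1 with any admissible $H$ and no safeguard. Then*

$$\mathrm{reg}_{0/1}(h_\epsilon)\le\sqrt{2\,\mathrm{reg}_{\log}(Q)}+\delta,$$

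*where $\delta=0$ if $c=l$, and $\delta=\epsilon-\epsilon\,2^{1-l}$ if $c<l$. No smaller $\delta$ is valid in general.*

*Proof.* The proof of Theorem 1 shows that the output is a mode of $Q$ unless step 3 is reached, in which case all leaves have mass below $\epsilon$. This cannot happen for $c=l$, as some leaf has mass at least $2^{-l}$.

If step 3 is reached, the last node removed from $\mathcal Q$ belongs to $\mathcal K$. Either it is the root, or it has mass at least $\epsilon$ and a subtree of height at most $l-1$. Since $\epsilon\le1/2$, its greedy descent ends in a leaf of mass at least $\epsilon\,2^{1-l}$ in both cases. The search error is thus at most $\delta$, and the proof of Theorem 2 applies.

For optimality, let $P=Q$. The case $c=l$ is clear, so let $c<l$ and take the complete tree of height $l$. Spread mass $\epsilon$ uniformly over the leaves below node $(0)$. Below node $(1)$, give one leaf mass $\epsilon-\eta$, where $0<\eta<\epsilon$, and spread the remaining mass $1-2\epsilon+\eta$ uniformly over the others. Since $2^{l-1}\epsilon\ge1$, all of these have mass below $\epsilon$. Let the score of node $(1)$ be the largest leaf mass in its subtree, and let $H=1$ elsewhere. As in the example, the output lies below $(0)$, so the regret is at least $\epsilon-\eta-\epsilon\,2^{1-l}$. Now let $\eta\to0$. □

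### 6.2 Top-$k$ prediction

For recall at $k$, let $\mathcal Y_k^*(\boldsymbol x)$ be an optimal set of $k$ labels and $\mathcal Y_k(\boldsymbol x)$ the predicted set. Suppose that $Q(\mathcal Y_k^*(\boldsymbol x)|\boldsymbol x)-Q(\mathcal Y_k(\boldsymbol x)|\boldsymbol x)\le\delta$ for all $\boldsymbol x$, with $\delta\ge0$. The variable

$$Z=[\![\boldsymbol y\in\mathcal Y_k^*(\boldsymbol x)]\!]-[\![\boldsymbol y\in\mathcal Y_k(\boldsymbol x)]\!]$$

again takes values in $\{-1,0,1\}$, so (4) and (5) hold unchanged. The regret in recall is therefore at most $\sqrt{2\,\mathrm{reg}_{\log}(Q)}+\delta$.

## 7 Conclusion

We derived the regret bound for PCTs by reweighting two labels per instance. The 0/1 regret gives a lower bound on the resulting decrease in log-loss, and the search error gives an upper bound on the added mass. Comparing the two proves the theorem. Our analysis of the search also has a practical consequence: when a heuristic is used, the greedy path from the root should be kept among the candidates, since this restores the error term $\epsilon-2^{-l}$.

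[^1]: This covers every binary prefix code, since a missing child can be added as a leaf whose true and estimated probabilities are zero.

[^2]: Each ratio $Q/P$ involved has mean at most one. By $\log u\le u-1$, the expectations of the logarithms $\log(P/Q)$ therefore exist in $[0,\infty]$ and may be added.
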